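# Pendant trees and the limits of normalized spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theorem of Diao, Guillot, Khare and Rajaratnam for normalized spectral clustering assumes that the normalized kernels of a convergent graphon sequence are uniformly bounded. We study what remains when this is assumed only of the limit $W$, and the sequence consists of the random graphs $\mathbb G(n,W)$. Throughout, $W$ is connected, its degree function $d$ is positive almost everywhere, its normalized kernel $W'$ is bounded, and convergence is in probability.

We define a threshold $\rho(W)$, equal to $1$ or to the Dirichlet eigenvalue of a finite rooted tree. The spectral embedding built from the leading eigenvalues of $W'$ in $(0,1)$, assumed simple, is consistent if they all exceed $\rho(W)$, and inconsistent if one is smaller. The threshold never lies in $(0,1/\sqrt2)$. If $\{d\le t\}$ has measure $O(t^\beta)$ with $0<\beta\le1$, its largest possible value is $\cos\frac{\pi}{2\lfloor 1/\beta\rfloor}$.

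We then find how many eigenvectors are needed below the threshold. Under the same tail condition, let $k\ge2$, $k\beta<1$ and $\cos\frac{\pi}{2k-2}<\theta<\cos\frac{\pi}{2k}$. Any number of leading eigenvectors growing faster than $n^{1-k\beta}$ captures an eigenfunction with eigenvalue $\theta$. We construct a two-community graphon with second eigenvalue $\theta$ whose community eigenfunction is asymptotically orthogonal to the first $cn^{1-k\beta}$ eigenvectors.

## 1. Introduction

In this paper we locate the point at which normalized spectral clustering stops being consistent on dense random graphs whose graphon has a bounded normalized kernel. The algorithm embeds the vertices in $\mathbb R^m$, using eigenvectors for the $m$ smallest nonzero eigenvalues of the normalized Laplacian, and then partitions the resulting points. Its classical analysis, by von Luxburg, Belkin and Bousquet [9], requires degrees bounded away from zero.

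Diao, Guillot, Khare and Rajaratnam [2] proposed a weaker hypothesis. For a graphon $W$ with degree function $d$, they consider the *normalized kernel*
$$W'(x,y)=\frac{W(x,y)}{\sqrt{d(x)d(y)}}.$$
Given simple eigenvalues and a limit with positive degrees, they prove consistency along every cut-norm convergent sequence whose normalized kernels are uniformly bounded [2, §5.4]. They also give examples in which $W'$ is bounded and $d$ is not bounded below.

For simple graphs the uniform bound is restrictive. If a graph on $n$ vertices has normalized kernel at most $\alpha$, then every non-isolated vertex has degree at least $n/\alpha^2$. So the theorem does not apply to simple graphs sampled from these new examples. It is natural to ask whether boundedness of the limiting kernel suffices.

We show that it does not, even for independent samples, and we measure the failure. The only obstruction is a bounded tree of low-degree vertices. Such a tree is invisible in the cut metric, but it creates an eigenvalue of order one.

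This mechanism is known in sparse random graphs. Zhang and Rohe [10] showed that dangling sets produce many small Laplacian eigenvalues when a positive fraction of the vertices are peripheral. For the giant component of the Erdős–Rényi graph, Hoffman, Kahle and Paquette [7] found a transition of the normalized spectral gap at mean degree $\frac12\log n$, and conjectured further transitions governed by paths.

The closest work is that of Ducatez and Rivier [3]. They proved that the smallest nonzero eigenvalue of the unnormalized Erdős–Rényi Laplacian tends to $2-2\cos\frac{\pi}{2k+1}$ when the mean degree lies between $(1+\varepsilon)\frac{\log n}{k+1}$ and $(1-\varepsilon)\frac{\log n}{k}$. We share their plan of isolating a low-degree forest and showing that paths are extremal. In our setting, however, expected degrees may occupy every scale up to $n$, the graphon is only measurable, and short cycles may pass through the trees. Propositions 4.1 and 4.2 deal with these difficulties.

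Concentration theorems for normalized Laplacians, such as [1], need minimum expected degree at least of order $\log n$. The graphs of most interest here even have isolated vertices. By Hladký and Viswanathan [6] (see also [4]), these appear as soon as the measure of $\{d\le t\}$, divided by $t$, tends to infinity.

Section 2 fixes notation and treats vertices of large degree. Section 3 introduces the threshold, and Section 4 describes the spectrum of a sample. Section 5 contains the results on clustering and the example. Two moment estimates are proved in Appendix A, and an extremal inequality for trees in Appendix B.

### 1.1. Informal statements of results

Let $W$ be connected, with $d>0$ almost everywhere and $W'$ bounded. We work with eigenvalues of $W'$, so large eigenvalues correspond to small Laplacian eigenvalues. The number $\rho(W)$ is the supremum of the Dirichlet eigenvalues of the trees that hang from $\mathbb G(n,W)$ with non-vanishing probability.

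**Theorem A.** (See Section 3.) *The possible values of $\rho(W)$ accumulate only at $1$. One has $\rho(W)=0$ exactly when the integral of $W$ over $\{d\le t\}^2$ is $o(t^2)$, and otherwise $\rho(W)\ge1/\sqrt2$. If $\{d\le t\}$ has measure $O(t^\beta)$ with $0<\beta\le1$, the sharp upper bound is $\cos\frac{\pi}{2\lfloor1/\beta\rfloor}$.*

**Theorem B.** (See Section 5.1.) *Suppose the $m$ largest eigenvalues of $W'$ in $(0,1)$ are simple. The $m$-dimensional spectral embedding of $\mathbb G(n,W)$ is consistent if the last of them is above $\rho(W)$, and inconsistent if it is below $\rho(W)$.*

One might hope to repair the algorithm by taking a few more eigenvectors. Our main lower bound shows that polynomially many can be necessary, and gives the sharp exponent.

**Theorem C.** (See Section 5.2.) *Let $k\ge2$, $k\beta<1$ and $\cos\frac{\pi}{2k-2}<\theta<\cos\frac{\pi}{2k}$. Under the tail condition $O(t^\beta)$, any number of leading eigenvectors growing faster than $n^{1-k\beta}$ captures every eigenfunction with eigenvalue $\theta$. For some such graphon with second eigenvalue $\theta$, the first $cn^{1-k\beta}$ eigenvectors miss the corresponding eigenfunction entirely.*

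In particular, for any $\theta\in(0,1)$ and $\delta>0$, there are examples for which $n^{1-\delta}$ eigenvectors do not suffice. They are arbitrarily small uniform perturbations of degree-corrected block models on which the algorithm is consistent.

Our results concern the simple graphs $\mathbb G(n,W)$ and convergence in probability. We do not decide the case of equality in Theorem B.

## 2. Review of sampling and normalized Laplacians

Let $W:[0,1]^2\to[0,1]$ be symmetric and measurable, and let $d(x)=\int W(x,y)\,dy$. Write $T_{W'}$ for the integral operator on $L^2[0,1]$ with kernel $W'$. We ignore null sets.

**Definition 2.1.** The graphon $W$ is *admissible* if $d>0$ almost everywhere, $W'\le\alpha$ for some constant $\alpha$, and $W$ is connected, in the sense that the eigenvalue $1$ of $T_{W'}$ is simple.

From now on $W$ is admissible. Then $T_{W'}$ is Hilbert–Schmidt, it fixes $\sqrt d$, and its spectrum lies in $[-1,1]$ [2, §5.3]. Eigenfunctions with nonzero eigenvalue are bounded, because $W'$ is. Let $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$ be the eigenvalues in $(0,1)$, with orthonormal eigenfunctions $f_1,f_2,\dots$.

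Put $\Omega_t=\{x:d(x)\le t\}$ and let $g(t)$ be its measure. Then $g(t)\to0$ as $t\to0$, and
$$W(x,y)\le\alpha\sqrt{st}\qquad(x\in\Omega_s,\ y\in\Omega_t).\tag{2.1}$$

The graph $G_n=\mathbb G(n,W)$ has vertex set $[n]$. Its vertices have independent uniform *positions* $X_1,\dots,X_n$. Given these, each pair $ij$ is an edge independently with probability $W(X_i,X_j)$. An event holds *whp* if its probability tends to one.

Let $A$ be the adjacency matrix and $D_i$ the degree of $i$. Define $M_{ij}=1/\sqrt{D_iD_j}$ if $ij$ is an edge, and $M_{ij}=0$ otherwise, so that $\|M\|\le1$. For $S\subset[n]$, let $M_S$ be $M$ with all entries outside $S\times S$ set to zero.

List the eigenvalues of $M$ in $(0,1)$ as $\lambda_1(G_n)\ge\lambda_2(G_n)\ge\cdots$, and choose orthonormal eigenvectors $u_1,u_2,\dots$. The numbers $1-\lambda_j(G_n)$ are the smallest nonzero eigenvalues of the normalized Laplacian used in [2]. Let $\Pi_m$ be the projection onto the span of $u_1,\dots,u_m$, or of all the $u_j$ if there are fewer than $m$. For a function $f$, set $\hat f=n^{-1/2}(f(X_i))_{i\le n}$.

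**Definition 2.2.** Suppose $\lambda_1(W),\dots,\lambda_m(W)$ exist and are simple. The *$m$-dimensional spectral embedding is consistent* if $\min_\pm\|u_j\pm\hat f_j\|\to0$ in probability for every $j\le m$.

If $I$ is an open interval containing $\lambda$, and $E_I$ is the corresponding spectral projection of $M$, then every vector $v$ satisfies
$$\|v-E_Iv\|\le\frac{\|Mv-\lambda v\|}{\operatorname{dist}(\lambda,\mathbb R\setminus I)}.\tag{2.2}$$

We also use a normalized form of the familiar spectral bound obtained by orienting edges (compare [5]).

**Lemma 2.3.** *Suppose a set of edges is oriented so that each vertex $i$ is the tail of at most $\eta D_i$ of them. Then the part of $M$ supported on these edges has norm at most $2\sqrt\eta$.*

*Proof.* By Cauchy–Schwarz,
$$\sum_{i\to j}\frac{|a_ib_j|}{\sqrt{D_iD_j}}\le\Big(\sum_{i\to j}\frac{a_i^2}{D_i}\Big)^{1/2}\Big(\sum_{i\to j}\frac{b_j^2}{D_j}\Big)^{1/2}\le\sqrt\eta\,\|a\|\|b\|.$$
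Adding the transpose gives the factor $2$. ∎

Set $\varepsilon_n=n^{-1/5}$. Divide the vertices into the *periphery* $P=\{i:d(X_i)\le\varepsilon_n\}$ and the *bulk* $B=[n]\setminus P$. Note that $|P|/n\to0$ in probability. Define $Q_{ij}=W'(X_i,X_j)/n$ for distinct $i,j\in B$, and $Q_{ij}=0$ otherwise.

**Lemma 2.4.**

1. *Whp $D_i\ge n\varepsilon_n/2$ for all $i\in B$. Moreover $\|M-M_P-Q\|\to0$ in probability.*
2. *If $s>0$ is not an eigenvalue of $T_{W'}$, then whp $Q$ and $T_{W'}$ have equally many eigenvalues above $s$.*
3. *If $T_{W'}f=\lambda f$ with $\lambda\ne0$, then $\|M\hat f-\lambda\hat f\|\to0$ in probability.*

*Proof.* Given $X_i$, both $D_i$ and the number of neighbors of $i$ in $P$ are binomial. The first has success probability $d(X_i)$. For $i\in B$, the second has success probability at most $\alpha g(\varepsilon_n)d(X_i)$, by (2.1). Hoeffding's inequality shows that whp all these variables are within $n^{2/3}$ of their means. Hence, uniformly over $i\in B$, we have $D_i=(1+o(1))nd(X_i)$, and $i$ has $o(D_i)$ neighbors in $P$. By Lemma 2.3, the edges between $B$ and $P$ contribute $o(1)$ in norm.

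Let $H_{ij}=A_{ij}-W(X_i,X_j)$ for $i\ne j$, and $H_{ii}=0$. Given the positions, its entries above the diagonal are independent, centered and bounded by $1$. Thus $\mathbb E\operatorname{tr}H^4\le2n^3$, and $\|H\|/(n\varepsilon_n)\to0$ in probability. Therefore the matrix with entries $A_{ij}/(n\sqrt{d(X_i)d(X_j)})$ on $B\times B$ is within $o(1)$ of $Q$. Multiplying it on both sides by a diagonal matrix $I+o(1)$ gives $M_B$. Since $\|Q\|\le\alpha$, this proves (1).

Part (2) follows by the standard finite-rank approximation (see [8]). Let $W'_R=\sum_{j\le R}\theta_jh_j\otimes h_j$ be a partial sum of the spectral expansion of $W'$. For fixed $R$, the Frobenius norm satisfies
$$\mathbb E\Big\|Q-\sum_{j\le R}\theta_j\hat h_j\hat h_j^{\mathsf T}\Big\|_F^2\le\|W'-W'_R\|_2^2+O\big(n^{-1}+g(\varepsilon_n)\big).$$
The Gram matrix of $\hat h_1,\dots,\hat h_R$ tends to the identity by the law of large numbers. Let $n\to\infty$ and then $R\to\infty$. Weyl's inequality gives (2), and the same approximation gives $\|Q\hat f-\lambda\hat f\|\to0$. Finally, $\|M_P\hat f\|\le\|f\|_\infty\sqrt{|P|/n}\to0$, so (3) follows from (1). ∎

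## 3. Dangling trees

### 3.1. Dirichlet eigenvalues

Let $(T,r)$ be a rooted tree, with one extra edge thought of as leaving the root. Put $D_v=\deg_T(v)+\mathbf 1_{v=r}$. The *Dirichlet eigenvalue* $\lambda(T,r)$ is the largest eigenvalue of the matrix with entries $1/\sqrt{D_uD_v}$ on the edges of $T$ and zeros elsewhere. The following lemma is proved in Appendix B.

**Lemma 3.1.** *If $T$ has $k$ vertices, then $\sqrt{1-1/k}\le\lambda(T,r)\le\cos\frac{\pi}{2k}$. The upper bound is attained by the path rooted at an end.*

**Lemma 3.2.** *Suppose $S\subset[n]$ induces a tree $T$, and let $r\in S$.*

1. *If $r$ has a neighbor outside $S$, then every eigenvalue of $M_S$ is at most $\lambda(T,r)$.*
2. *If $S$ is a component of $G_n$, then every eigenvalue of $M_S$ other than $1$ is at most $\lambda(T,r)$.*

*Proof.* In (1), the nonnegative matrix $M_S$ is entrywise at most the matrix defining $\lambda(T,r)$. In (2) we may assume $|S|\ge2$, so the top eigenvalue of $M_S$ is $1$. The two matrices agree after deleting the row and column of $r$, and Cauchy interlacing bounds the second eigenvalue of $M_S$. ∎

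**Definition 3.3.** A *$J$-pendant copy* of $(T,r)$ is a vertex set that induces a copy of $T$ and is left by exactly one edge, which joins the root to a vertex of degree at least $J$. We say that $(T,r)$ *dangles* if, for every $J$, the probability that $G_n$ has a $J$-pendant copy of $(T,r)$ does not tend to zero. Set
$$\rho(W)=\sup\big(\{0\}\cup\{\lambda(T,r):(T,r)\text{ dangles}\}\big).$$

### 3.2. Densities at low degree

For a graph $F$ on $k$ vertices, define
$$N_F(t)=t^{-k}\int_{\Omega_t^k}\prod_{uv\in E(F)}W(x_u,x_v)\,dx.$$
For a rooted tree, let $R_{T,r}(t)$ be the same expression with the integral restricted to $d(x_r)>t/2$. Let
$$\ell(W)=\sup\big(\{1\}\cup\{|V(T)|:T\text{ is a tree and }N_T(t)\not\to0\text{ as }t\to0\}\big).$$
By (2.1), a tree $T$ and a cycle $C$ on $k$ vertices satisfy
$$N_T(t)\le\alpha^{k-1}g(t)^k/t,\qquad N_C(t)\le(\alpha g(t))^k\to0.\tag{3.1}$$

Call $s_i=nd(X_i)$ the *weight* of the vertex $i$. A copy of $F$ in $G_n[P]$, not necessarily induced, is *$K$-deficient* if some vertex $i$ of largest weight in the copy has $D_i\le\max(K,s_i/2)$. The next two lemmas are proved in Appendix A.

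**Lemma 3.4.** *Fix $K$ and a graph $F$ on $k$ vertices.*

1. *If $N_F(t)\to0$, then whp there is no $K$-deficient copy of $F$, and no copy of $F$ in $G_n$ whose vertices all have degree at most $K$.*
2. *If $F$ is a tree and $g(t)=O(t^\beta)$, then the expected number of $K$-deficient copies of $F$ is $O(n^{1-k\beta})$.*

**Lemma 3.5.** *Fix $J$ and a rooted tree $(T,r)$ on $k$ vertices. Let $t\to0$ along a sequence, and put $n=\lceil1/t\rceil$.*

1. *If $\liminf R_{T,r}(t)>0$, then the probability that $G_n$ has a $J$-pendant copy of $(T,r)$ has positive lower limit.*
2. *If $R_{T,r}(t)\to\infty$, then whp there are at least $c_kR_{T,r}(t)$ disjoint $J$-pendant copies, where $c_k>0$ depends only on $k$.*

**Theorem A.** *Let $W$ be admissible and $\ell=\ell(W)$.*

1. *A tree $T$ dangles for some choice of root if and only if $N_T(t)\not\to0$.*
2. *If $\ell=\infty$, then $\rho(W)=1$. Otherwise $\rho(W)=\lambda(T,r)$ for a rooted tree on at most $\ell$ vertices, and*
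$$\sqrt{1-1/\ell}\le\rho(W)\le\cos\frac{\pi}{2\ell}.$$
*In particular, the possible values of $\rho$ accumulate only at $1$.*
3. *$\rho(W)=0$ if and only if $\int_{\Omega_t^2}W=o(t^2)$. Otherwise $\rho(W)\ge1/\sqrt2$.*
4. *If $g(t)=O(t^\beta)$ with $0<\beta\le1$, then $\rho(W)\le\cos\frac{\pi}{2\lfloor1/\beta\rfloor}$. This bound is attained for every such $\beta$.*

*Proof.* Let $T$ have $k$ vertices. All degrees in a pendant copy are at most $k$, so Lemma 3.4(1) gives one direction of (1). For the other, split the integral defining $N_T$ dyadically according to $\max_vd(x_v)$. This gives
$$N_T(t)\le\sum_{j\ge0}2^{-jk}\sum_{r\in V(T)}R_{T,r}(2^{-j}t).$$
If $N_T\not\to0$, then $R_{T,r}\not\to0$ for some $r$, and $(T,r)$ dangles by Lemma 3.5(1).

Part (2) follows from (1) and Lemma 3.1, since there are finitely many rooted trees of each size. For (3), integrating out a leaf $v$ gives $N_T(t)\le\alpha g(t)N_{T-v}(t)$. Hence $\ell=1$ exactly when $N_{K_2}(t)\to0$, and we apply (2). For (4), inequality (3.1) gives $\ell\le\lfloor1/\beta\rfloor$. Example 5.2 attains the bound. ∎

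## 4. The spectrum of a sampled graph

Throughout this section, $\ell=\ell(W)$ is finite. For a constant $K$, put $L=\{i:D_i\le K\}$. By Lemma 2.4(1), whp $L\subset P$. We first show that the rest of the periphery contributes little, although it may contain vertices at every intermediate scale of degree.

**Proposition 4.1.** *Let $0<\delta<1$. For every sufficiently large $K$, whp the components of $G_n[L]$ are trees on at most $\ell$ vertices, and*
$$\|M-M_L-Q\|\le\delta.$$

*Proof.* For the first assertion, apply Lemma 3.4(1) to the trees on $\ell+1$ vertices and the cycles of length at most $\ell$.

Let $\eta=\delta^2/16$ and $K\ge\ell/\eta$. Orient each edge of $G_n[P]$ not contained in $L$ from its endpoint of larger degree, breaking ties arbitrarily. We claim that whp each vertex $i$ is the tail of at most $\eta D_i$ edges. Lemma 2.3 then gives $\|M_P-M_L\|\le\delta/2$, and Lemma 2.4(1) completes the proof.

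Let $F$ be the star with $\ell$ leaves. Since $N_F\to0$, we may assume that no copy of $F$ is $K$-deficient. Suppose $i$ is the tail of $j>\eta D_i$ edges. Then $D_i>K$, so $j>\ell$. These edges form a star whose vertices all have degree less than $j/\eta$. A vertex of largest weight $s$ in this star lies in a copy of $F$ inside it. That copy is not deficient, so $s<2j/\eta$. Thus all positions in the star lie in $\Omega_{t_j}$, where
$$t_j=\min\big(2j/(\eta n),\varepsilon_n\big).$$

For $x\in\Omega_{t_j}$, (2.1) gives $\int_{\Omega_{t_j}}W(x,y)\,dy\le\alpha t_jg(\varepsilon_n)$. The expected number of stars with $j$ leaves and all positions in $\Omega_{t_j}$ is therefore at most
$$\frac{(nt_j)^{j+1}}{j!}\,(\alpha g(\varepsilon_n))^{j-\ell}N_F(t_j)\le\frac{2j}{\eta}\Big(\frac{2e}{\eta}\Big)^j(\alpha g(\varepsilon_n))^{j-\ell}\sup_{t\le\varepsilon_n}N_F(t).$$
The sum over $j>\ell$ tends to zero, which proves the claim. ∎

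A component of $G_n[L]$ may be left by several edges, and some of them may share an endpoint. The next result reduces every such component to a pendant copy.

**Proposition 4.2.** *For every sufficiently large $K$, whp no component $S$ of $G_n[L]$ has an eigenvalue of $M_S$ in $(\rho(W),1)$.*

*Proof.* Whp every such $S$ induces a tree $T$ on at most $\ell$ vertices with $N_T\not\to0$, by Lemma 3.4(1). If $S$ is a component of $G_n$, Theorem A(1) and Lemma 3.2(2) give the conclusion. For the other components, by Lemma 3.2(1), it suffices to find $r\in S$ with a neighbor outside $S$ such that $(T,r)$ dangles.

Let $\mathcal N$ be the finite set of rooted trees on at most $\ell$ vertices that do not dangle. Choose $J>\ell$ so that whp no member of $\mathcal N$ has a $J$-pendant copy. Call $(S,r,w)$ a *hanging triple* if:

- $S$, rooted at $r$, induces a member of $\mathcal N$;
- $w\notin S$ is adjacent to $r$, and every edge leaving $S$ ends at $w$;
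- $w$ has at least $J$ neighbors outside $S$.

*Step 1: whp there is no hanging triple.* Fix $(T,r)\in\mathcal N$. The vertices of $S$ have degree at most $\ell$, so it suffices to consider triples with $S\subset P$. Condition on the positions. For large $n$, every pair meeting $P$ has edge probability at most $\alpha\sqrt{\varepsilon_n}\le1/2$.

Let $\mathcal B$ be the set of graphs that have such a triple of type $(T,r)$ but no $J$-pendant copy of $(T,r)$. For $G\in\mathcal B$, choose one triple and delete the edges from $w$ to $S\setminus\{r\}$. The resulting graph $G'$ is at least as likely as $G$, and $S$ is a $J$-pendant copy in it.

It is the only such copy. Indeed, any copy $S'$ avoids $w$, whose degree exceeds $\ell$. If $S'$ meets $S$, then $S'=S$, because $S$ is a component of $G'-w$ and $|S'|=|S|$. Otherwise $S'$ meets no deleted edge, so it was already $J$-pendant in $G$, a contradiction.

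Thus $G'$ determines $S$ and $w$, and has at most $2^\ell$ preimages. It follows that $\mathbb P(\mathcal B)$ is at most $2^\ell$ times the probability of a $J$-pendant copy. Both tend to zero.

*Step 2: deleting vertices.* Take $K\ge J+\ell$ and put $C=\ell(K+1)+J$. By Lemma 3.4(1), we may assume that no cycle of length at most $\ell+2$ has all its degrees at most $C$.

Let $S$ be a component of $G_n[L]$ whose set $\partial S$ of outside neighbors is nonempty. Then $|S\cup\partial S|\le\ell(K+1)$. Choose $w\in\partial S$ of largest degree, and a neighbor $r\in S$ of $w$.

The vertex $w$ has at least $J$ neighbors outside $S\cup\partial S$. This is clear if $D_w\ge C$. If $D_w<C$, then all degrees in $S\cup\partial S$ are below $C$, so a neighbor of $w$ in $\partial S$ would close a forbidden cycle. In that case $w$ has at least $K-\ell\ge J$ neighbors outside $S\cup\partial S$.

Now delete each vertex independently with probability $1/2$. With conditional probability at least $2^{-C}$, we keep $S$, $w$ and $J$ of these neighbors, and delete the rest of $\partial S$. If $(G_n[S],r)\in\mathcal N$, the result contains a hanging triple.

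The surviving graph has the law of $\mathbb G(n',W)$ with $n'\sim\operatorname{Bin}(n,1/2)$. By Step 1 it has a hanging triple with probability $o(1)$. Hence the probability that $(G_n[S],r)\in\mathcal N$ for some $S$ also tends to zero. ∎

**Proposition 4.3.** *Let $0\le a<\theta<1$, and let $m_0$ be the number of eigenvalues of $T_{W'}$ in $[\theta,1)$. There is $0<\delta<\theta$ such that, for every sufficiently large $K$, whp $M$ has at most $m_0+\ell Y$ eigenvalues in $(\theta-\delta,1)$. Here $Y$ counts the components $S$ of $G_n[L]$ for which $M_S$ has an eigenvalue in $(a,1)$.*

*Proof.* Choose $\delta$ so that $\theta-2\delta>a$ and $T_{W'}$ has no eigenvalue in $[\theta-2\delta,\theta)$. Let $L_0$ be the union of the components of $G_n$ contained in $L$. Put $L_1=L\setminus L_0$ and $V=[n]\setminus L_0$, and split $Y=Y_0+Y_1$ accordingly.

The matrix $M=M_{L_0}+M_V$ is block diagonal, and $M_{L_0}$ has at most $\ell Y_0$ eigenvalues in $(a,1)$. By Proposition 4.1,
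$$\|M_V-M_{L_1}-Q\|\le\delta.$$
The matrices $M_{L_1}$ and $Q$ are supported on disjoint vertex sets. Above $\theta-2\delta$, the first has at most $\ell Y_1$ eigenvalues, since all its eigenvalues are below $1$ by Lemma 3.2(1). The second has $m_0+1$, by Lemma 2.4(2).

By Weyl's inequality, $M_V$ has at most $m_0+1+\ell Y_1$ eigenvalues above $\theta-\delta$. At least one equals $1$, since $V$ is a union of components and whp spans an edge. ∎

## 5. Spectral clustering

### 5.1. The threshold for consistency

**Theorem B.** *Let $W$ be admissible, and suppose that $\lambda_1(W),\dots,\lambda_m(W)$ exist and are simple.*

1. *If $\lambda_m(W)>\rho(W)$, then the $m$-dimensional spectral embedding is consistent, and $\lambda_j(G_n)\to\lambda_j(W)$ in probability for $j\le m$.*
2. *If $\lambda_m(W)<\rho(W)$, then there is $c>0$ such that*
$$\limsup_{n\to\infty}\mathbb P\big(\|\Pi_m\hat f_m\|<\varepsilon\big)\ge c\qquad\text{for every }\varepsilon>0.$$
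*In particular, the embedding is not consistent.*

**Remark 5.1.** In case (1), the partitions considered in [2] converge too. Suppose $f=(f_1,\dots,f_m)$ lies almost everywhere in a union of disjoint open sets $U_1,\dots,U_N$. For small $\varepsilon$, all but a small fraction of the points $f(X_i)$ are at distance more than $\varepsilon$ from the complement of their set. After the signs of the $u_j$ are aligned, Markov's inequality shows that $\sqrt n\,(u_1(i),\dots,u_m(i))$ lies in the same set as $f(X_i)$ for a fraction of vertices tending to one.

The finite-rank examples of [2, §5.4] satisfy $W(x,y)\le C\,d(x)d(y)$. When connected, they have $\rho(W)=0$ by Theorem A(3). So case (1) applies to their samples, however heavy the lower tail of the degrees is.

*Proof of Theorem B.* Write $\lambda_j=\lambda_j(W)$.

(1) Since $\rho(W)<1$, we have $\ell(W)<\infty$. Apply Proposition 4.3 with $a=\rho(W)$ and $\theta=\lambda_m$. By Proposition 4.2, whp $Y=0$, so $M$ has at most $m$ eigenvalues in $(\lambda_m-\delta,1)$.

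Inside this interval choose arbitrarily small disjoint open intervals $I_j\ni\lambda_j$. Lemma 2.4(3) and (2.2) give $\|\hat f_j-E_{I_j}\hat f_j\|\to0$, while $\|\hat f_j\|\to1$. Hence whp each $I_j$ contains exactly one eigenvalue, namely $\lambda_j(G_n)$, and $E_{I_j}$ is the projection onto $u_j$. Both conclusions follow.

(2) Choose a dangling $(T,r)$ with $\lambda^*=\lambda(T,r)>\lambda_m$. Choose $\delta>0$ so that $\lambda^*,\lambda_1,\dots,\lambda_{m-1}$ lie in $[\lambda_m+2\delta,1-\delta]$, and put $I=(\lambda_m+\delta,1)$. Fix $J>4/\delta^2$.

Suppose $S$ is a $J$-pendant copy of $(T,r)$, and let $v$ be a unit eigenvector of $M_S$ for $\lambda^*$. Only one edge leaves $S$, so $\|Mv-\lambda^*v\|\le J^{-1/2}$. Thus $\|v-E_Iv\|\le1/2$.

For $j<m$, we have $|\langle v,\hat f_j\rangle|=O(n^{-1/2})$ and $\|\hat f_j-E_I\hat f_j\|\to0$, and the $\hat f_j$ are asymptotically orthonormal. Outside an event of vanishing probability, the vectors $E_Iv,E_I\hat f_1,\dots,E_I\hat f_{m-1}$ are therefore linearly independent.

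Consequently the probability that $\lambda_m(G_n)>\lambda_m+\delta$ does not tend to zero. On this event (2.2) gives
$$\|\Pi_m\hat f_m\|\le\delta^{-1}\|M\hat f_m-\lambda_m\hat f_m\|,$$
and the right side tends to zero in probability. ∎

### 5.2. The number of eigenvectors needed

**Example 5.2.** Fix $0<\beta\le1$ and $0<\theta<1$. Put $\gamma=1/\beta$ and take $0<\varepsilon<\theta/(\gamma+1)$. On $[0,1]\times\{\pm1\}$ with the uniform measure, which we identify with $[0,1]$, define
$$U(x,y)=(1-\varepsilon)(xy)^\gamma+\varepsilon\min(x,y)^\gamma,\qquad W\big((x,\sigma),(y,\tau)\big)=\frac{1+\theta\sigma\tau}{2}\,U(x,y).$$
The sign $\sigma$ records the community. Setting $\varepsilon=0$ gives a degree-corrected block model, which has $\rho=0$ as in Remark 5.1.

Let $d_U$ be the degree function of $U$, so $d(x,\sigma)=d_U(x)/2$. Since $(xy)^\gamma\le U(x,y)\le\min(x,y)^\gamma$,
$$\frac{x^\gamma}{\gamma+1}\le d_U(x)\le x^\gamma.$$
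Hence $g(t)=O(t^\beta)$, and $W'=(1+\theta\sigma\tau)U'\le2(\gamma+1)$.

The kernel $U'$ is the sum of a rank-one kernel and a kernel bounded by $\varepsilon(\gamma+1)$. So every eigenvalue of $T_{U'}$ after the first is less than $\theta$. The operator $T_{W'}$ acts as $T_{U'}$ on functions even in $\sigma$, and as $\theta T_{U'}$ on odd functions. Therefore $W$ is admissible, and $\lambda_1(W)=\theta$ is simple. Its eigenfunction $f_1$ is proportional to $\sigma\sqrt{d_U(x)}$, so the sign of $f_1$ recovers the communities.

As $x\to0$, the ratio $d_U(x)/x^\gamma$ has a positive limit. Thus $\{t/2<d\le t\}$ has measure of order $t^\beta$. On this set $x^\gamma>t$, so $W\ge(1-\theta)\varepsilon t/2$ on its square. For every rooted tree on $j$ vertices it follows that
$$R_{T,r}(t)\ge c\,t^{j\beta-1}\qquad\text{for small }t,\tag{5.1}$$
with $c>0$ independent of $t$. By Lemma 3.5 and (3.1), the dangling trees are exactly those on at most $\lfloor1/\beta\rfloor$ vertices. Hence
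$$\rho(W)=\cos\frac{\pi}{2\lfloor1/\beta\rfloor},$$
however small $\varepsilon>0$ is.

**Theorem C.** *Let $k\ge2$ be an integer, $\beta>0$ and $0<\theta<1$.*

1. *Suppose $\theta>\cos\frac{\pi}{2k-2}$. Let $W$ be admissible with $g(t)=O(t^\beta)$, let $T_{W'}f=\theta f$, and let $m_0$ be the number of eigenvalues of $T_{W'}$ in $[\theta,1)$. If $m_n\ge m_0$ and $m_n/n^{1-k\beta}\to\infty$, then*
$$\|\hat f-\Pi_{m_n}\hat f\|\to0\quad\text{in probability.}$$
2. *Suppose $\theta<\cos\frac{\pi}{2k}$ and $k\beta<1$. Let $W$ be the graphon of Example 5.2. There is $c>0$ such that, whenever $m_n\le cn^{1-k\beta}$,*
$$\|\Pi_{m_n}\hat f_1\|\to0\quad\text{in probability.}$$

*Proof.* (1) By (3.1), $\ell=\ell(W)$ is finite. Apply Proposition 4.3 with $a=\cos\frac{\pi}{2k-2}$. By Lemmas 3.1 and 3.2, every component counted by $Y$ has at least $k$ vertices. As $L\subset P$ whp, it contains a $K$-deficient copy of a tree on $k$ vertices. By Lemma 3.4(2), whp $Y$ is at most a random variable with mean $O(n^{1-k\beta})$.

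If $k\beta>1$, then whp $Y=0$. Otherwise $m_n\to\infty$, and Markov's inequality applies. In both cases, whp $m_0+\ell Y\le m_n$. The range of $\Pi_{m_n}$ then contains the spectral subspace of $(\theta-\delta,1)$. Lemma 2.4(3) and (2.2) finish the proof.

(2) Put $\lambda^*=\cos\frac{\pi}{2k}$, and fix $0<\delta<\frac12\min(\lambda^*-\theta,1-\lambda^*)$. Choose $K\ge2$ as in Proposition 4.1. Apply Lemma 3.5(2) and (5.1), with $t=1/n$, to the path on $k$ vertices rooted at an end. Whp it has at least $cn^{1-k\beta}$ disjoint $(K+1)$-pendant copies.

Each copy is a component of $G_n[L]$. Thus $\lambda^*$ is an eigenvalue of $M_L+Q$ with multiplicity at least $cn^{1-k\beta}$. By Proposition 4.1 and Weyl's inequality, $M$ has at least as many eigenvalues in
$$[\lambda^*-\delta,\lambda^*+\delta]\subset(\theta+\delta,1).$$
Hence whp $\lambda_{m_n}(G_n)>\theta+\delta$, and $\|\Pi_{m_n}\hat f_1\|\le\delta^{-1}\|M\hat f_1-\theta\hat f_1\|\to0$. ∎

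**Remark 5.3.** In case (2), the partitions can fail to converge to the partition of the limit. Fix $\theta'\in(\rho(W),1)$. Propositions 4.2 and 4.3, with $m_0=0$, and the proof above show that whp $\lambda_1(G_n)\in(\theta+\delta,\theta')$. By Lemma 2.4(2), the spectrum of $Q$ stays a fixed distance from this interval.

Restrict the equation $Mu_1=\lambda_1(G_n)u_1$ to $B$. Lemma 2.4(1) then gives $\|u_1|_B\|\to0$, so $u_1$ concentrates on $o(n)$ vertices. For $0<b<\max f_1$, the rule with clusters $(-\infty,b)$ and $(b,\infty)$, applied to $\sqrt n\,u_1$, puts all but $o(n)$ vertices in one class. Applied to $f_1$, it gives two classes of positive measure. Thus the uniform bound in [2, §5.4] cannot be replaced by a bound on the limit alone.

## Appendix A. Proofs of the moment estimates

*Proof of Lemma 3.4.* Fix an injection $V(F)\to[n]$, with $n\ge4k$. Condition on the positions of its image and the edges inside it. A vertex of weight $s$ has $\operatorname{Bin}(n-k,s/n)$ neighbors outside the image, with mean at least $3s/4$. If $s\ge2K$, Chernoff's inequality shows that this number is at most $\max(K,s/2)$ with probability at most $e^{-s/24}$. For arbitrary $s$, the probability is therefore at most $e^{K/12}e^{-s/24}$.

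The expected number of copies with all weights at most $2^j$ is at most $2^{jk}N_F(2^j/n)$. Split according to whether the largest weight lies in $[0,1]$ or in $(2^{j-1},2^j]$ for some $j\ge1$. The expected number of deficient copies is then at most
$$C(k,K)\sum_{j\ge0,\ 2^j\le2n\varepsilon_n}2^{jk}e^{-2^j/48}N_F(2^j/n).$$
This is $O(\sup_{t\le2\varepsilon_n}N_F(t))$. Since whp every vertex of degree at most $K$ lies in $P$, part (1) follows. For (2), substitute the bound $N_F(t)=O(t^{k\beta-1})$ from (3.1). ∎

*Proof of Lemma 3.5.* Let $\omega\to\infty$ so slowly that $\sqrt\omega\,g(\omega t)\to0$. Let $\Delta=\{x\in\Omega_t^k:d(x_r)>t/2\}$. Let $Z$ count the injections $\phi:V(T)\to[n]$ such that:

- the positions of the image form a point of $\Delta$;
- $\phi$ is an isomorphism onto an induced subgraph;
- exactly one edge leaves the image, and it joins $\phi(r)$ to a vertex $w$ with $X_w\notin\Omega_{\omega t}$.

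By (2.1), $W(x_v,y)\le\alpha\sqrt t$ for $x_v\in\Omega_t$ and all $y$. So, given at most $2k$ positions $x_v\in\Omega_t$, a further vertex is adjacent to at least one of them with probability $(1+O(\sqrt t))\sum_vd(x_v)$. Also, for $x\in\Delta$,
$$\int_{\Omega_{\omega t}}W(x_r,y)\,dy\le\alpha t\sqrt\omega\,g(\omega t)=o(d(x_r)).$$
Hence a further vertex has position outside $\Omega_{\omega t}$ and is adjacent to the root alone with probability $(1+o(1))d(x_r)$. These estimates are uniform on $\Delta$. They give $\mathbb EZ=(1+o(1))\Lambda$, where
$$\Lambda=n^k\int_\Delta nd(x_r)\,e^{-n\sum_vd(x_v)}\prod_{uv\in E(T)}W(x_u,x_v)\,dx\ \ge\ \big(\tfrac12e^{-k}-o(1)\big)R_{T,r}(t).$$

Each counted image is a component of the graph induced on the vertices with positions in $\Omega_t$. So two counted images are equal or disjoint. Pairs with equal images contribute at most $k!\,\mathbb EZ$ to $\mathbb EZ^2$. By the estimates above, disjoint pairs with distinct attachment vertices contribute at most $(1+o(1))\Lambda^2$.

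For a common attachment vertex, the factor $n^2d(x_r)d(x'_r)\ge1/4$ is replaced by
$$n\int W(x_r,y)W(x'_r,y)\,dy\le\alpha\sqrt t\,nd(x_r)=O(\sqrt t).$$
Such pairs contribute $o(\Lambda^2)$. Therefore $\mathbb EZ^2\le(1+o(1))(\Lambda^2+k!\Lambda)$.

Let $Z'$ count the injections for which, in addition, $D_w\ge J$. Condition on the positions of, and edges among, the image and $w$. The number of other neighbors of $w$ is binomial with mean at least $(1-o(1))\omega$, so it is less than $J$ with probability $o(1)$. The exponential factor in $\Lambda$ is bounded below, so $\mathbb E(Z-Z')=o(\Lambda)$. By Cauchy–Schwarz,
$$\mathbb P(Z'>0)\ge\frac{(\mathbb EZ')^2}{\mathbb EZ^2}\ge(1-o(1))\frac{\Lambda}{\Lambda+k!},$$
which proves (1).

If $\Lambda\to\infty$, the inequalities of Chebyshev and Markov give $Z'/\Lambda\to1$ in probability. There are at least $Z'/k!$ disjoint images, so (2) holds with $c_k=e^{-k}/(3\,k!)$. ∎

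## Appendix B. The extremal rooted tree

We prove Lemma 3.1. The change of variables to increments along edges is the one used in [3] for the unnormalized Laplacian.

*Proof of Lemma 3.1.* The case $k=1$ is trivial, so let $k\ge2$. The sums of $D_v$ over the two sides of the bipartition of $T$ are $k$ and $k-1$. Take the unit vector with entries $\sqrt{D_v/(2k)}$ on the first side and $\sqrt{D_v/(2k-2)}$ on the second. Its Rayleigh quotient is $\sqrt{1-1/k}$, which gives the lower bound.

For $\varphi:V(T)\to\mathbb R$, let $h(r)=\varphi(r)$, and let $h(v)=\varphi(v)-\varphi(\text{parent of }v)$ for $v\ne r$. The variational principle gives
$$\frac1{1-\lambda(T,r)}=\max_{\varphi\ne0}\frac{\sum_vD_v\varphi(v)^2}{\sum_vh(v)^2}.$$
Let $T_a$ consist of $a$ and its descendants. Then $\varphi(v)=\sum_{a:\,v\in T_a}h(a)$. So the maximum is the largest eigenvalue of the nonnegative matrix
$$\Gamma_{ab}=\sum_{v\in T_a\cap T_b}D_v.$$

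Number the vertices $1,\dots,k$ so that each comes after its descendants. Then $|T_a|\le a$ and $\sum_{v\in T_a}D_v=2|T_a|-1$. Hence $\Gamma_{ab}\le2\min(a,b)-1$, with equality throughout for the path rooted at an end. This path therefore maximizes $\lambda(T,r)$.

Finally, number the path $1,\dots,k$ starting from its root. The positive vector with entries $\sqrt{D_j}\sin\frac{j\pi}{2k}$ is an eigenvector with eigenvalue $\cos\frac{\pi}{2k}$, which is therefore the largest eigenvalue. ∎
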